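# The Exact Price of Separation in Secret-Key Generation from Correlated Sources and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe correlated discrete memoryless sources and are connected by a discrete memoryless wiretap channel, with no public discussion. Khisti, Diggavi and Wornell gave a separation-based key rate and proved it optimal for reversely degraded channels. We determine how good this rate is on an arbitrary channel.

Suppose first that the eavesdropper has no source observation. The separation rate depends on the source only through its tradeoff between key rate and communication rate. We show that it equals the infimum of the capacity over all sources whose tradeoff is at least as good. We also give a single-letter formula for the supremum, over sources, of the ratio of the capacity to the separation rate. This ratio is at most 2, and the constant 2 is sharp. The formula identifies the channels on which separation is optimal for all sources. For a fixed source, separation is optimal on all channels if and only if the mutual information of the source equals its Gács–Körner common information.

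When the eavesdropper also observes a source, the factor 2 holds for two-layer separation, and we find the exact worst-case ratio of every degraded channel. For a noiseless binary main channel and an eavesdropper with erasure probability $e\in(0,1)$, this ratio is $2-e$.

## I. Introduction

Information-theoretic secret keys can be obtained from two kinds of resources. One is a noisy channel on which the receiver has an advantage over the eavesdropper [2], [3]. The other is a pair of correlated observations, reconciled by communication [4]–[6].

Khisti, Diggavi and Wornell [1] studied terminals that have both. Their scheme quantizes the sender's source, transmits a bin index with a wiretap code, and extracts the key from the quantized sequence. They proved it optimal for parallel, reversely degraded channels, and for degraded channels with degraded side information at the eavesdropper. For general channels their bounds do not meet. This leaves open whether the source code and the channel code can always be designed separately, and what is lost if they cannot.

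The difficulty is the artificial noise that a general wiretap code adds to its codewords. The receiver observes some of this noise but does not decode it, so a separation scheme sends nothing through it. We show that the value of this noise depends on the source, and we find both extremes for every channel. Assume that the eavesdropper has no source observation.

- If the receiver's source consists of random hashes of long symbols, the noise is asymptotically useless. The rate of [1] is then the capacity, up to a vanishing error.
- If the receiver's source is an erased copy of long symbols, then asymptotically all the information that the noise carries to the receiver can be used, at no cost in secrecy.

These results give the rate of [1] an exact operational meaning on every channel, and they determine its worst-case loss. We then classify the channels and the sources for which separation is always optimal, and treat side information at the eavesdropper. We do not obtain a capacity formula for an arbitrary fixed pair of source and channel.

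In related work, Prabhakaran, Eswaran and Ramchandran [7] independently obtained a separation rate as part of a message–key tradeoff. Bassi, Piantanida and Shamai [8] added a second source layer, gave an outer bound, and proved optimality under less-noisy conditions. Our general upper bound is a Lagrangian version of their argument. The tensorization behind it follows [6] and Cao and Kang [10]. Joint source-channel inner bounds appear in [7], [9], and the coding step of Section IV is a simple scheme of this kind. Randomizing a wiretap code with a perfectly shared key is studied in [11]. Our converse for hash sources uses the collision estimate behind the distributed leftover hash lemma [12]. It also tolerates a small violation of a Markov condition, as in [13].

Section II defines the problem and Section III states the results. Sections IV and V prove the coding theorem and the upper bound, and Section VI combines them. Section VII proves the converse for hash sources. Section VIII classifies sources, and Section IX treats side information at the eavesdropper.

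## II. Problem Statement

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. The channel $p_{YZ|X}$ has output $Y$ at the receiver and $Z$ at the eavesdropper. We assume throughout that $C_Y=\max I(X;Y)>0$.

A *source* is a distribution $p_{UVW}$ together with a bandwidth expansion factor $\beta>0$. For $n$ channel uses, the sender, receiver and eavesdropper observe the i.i.d. sequences $U^N$, $V^N$ and $W^N$, where $N=\lfloor\beta n\rfloor$. The sender generates $(K,X^n)$ from $U^N$ and private randomness. The receiver computes $\hat K$ from $(Y^n,V^N)$.

A rate $R$ is achievable if there are codes with key alphabets of size $2^{O(n)}$ such that, for some $\varepsilon_n\to0$,
$$\Pr(K\ne\hat K)\le\varepsilon_n,\qquad H(K)\ge n(R-\varepsilon_n),\qquad I(K;Z^n,W^N)\le n\varepsilon_n .$$
The capacity $C_{\rm key}$ is the supremum of achievable rates. By Fano's inequality we may also assume that $H(K|Y^n,V^N)\le n\varepsilon_n$. The capacity depends on the channel only through $p_{Y|X}$ and $p_{Z|X}$.

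Auxiliary variables in a maximization always satisfy $B\to A\to X\to(Y,Z)$ and $Q\to T\to U\to(V,W)$. Thus $I(T;U|V)=I(T;U)-I(T;V)$. We write
$$\Delta=I(A;Y|B)-I(A;Z|B).$$
The secrecy capacity of the channel is $C_s=\max\Delta$ [3].

### A. No side information at the wiretapper

Unless stated otherwise, $W$ is constant. The *tradeoff function* of the source is
$$S(r)=\beta\max\{I(T;V):\ \beta I(T;U|V)\le r\}.$$
It is the key capacity with a one-way public link of rate $r$ [6]. It is continuous, concave, nondecreasing and eventually constant. By [1, Lemma 1], the following *separation rate* is achievable:
$$R_{\rm sep}=\max_{A,B,X}\ \{\Delta+S(I(A;Y))\}.\tag{1}$$
The condition $I(B;Y)\le I(B;Z)$ in [1] does not affect the maximum, since deleting a $B$ that violates it increases $\Delta$.

### B. Side information at the wiretapper

For general $W$, we let $R_{\rm sep}$ be the two-layer separation rate, which is achievable by [8, Theorem 2]:
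$$R_{\rm sep}=\max\ \{\Delta+\beta[I(T;V|Q)-I(T;W|Q)]\},\tag{2}$$
subject to $\beta I(T;U|V)\le I(A;Y)$ and $\beta I(Q;U|V)\le I(B;Y)$. For constant $W$ this reduces to (1).

## III. Statement of Main Results

For $\lambda,\kappa\ge0$, define
$$\begin{aligned}
F^-(\lambda,\kappa)&=\max\ \{\Delta+\lambda I(A;Y)+\kappa I(B;Y)\},\\
F^+(\lambda)&=\max\ \{\Delta+\lambda I(X;Y)\},\\
F^\circ(\lambda,\kappa)&=\max\ \{(1+\lambda)I(X;Y)-(1-\kappa)I(X;Z)\},\\
S^*(\lambda,\kappa)&=\beta\max\ \{I(T;V|Q)-I(T;W|Q)-\lambda I(T;U|V)-\kappa I(Q;U|V)\}.
\end{aligned}$$
The first three functions depend only on the channel. The last depends only on the source and is nonnegative. We omit the argument $\kappa$ when it is zero. Lagrange duality (see the Appendix) gives
$$R_{\rm sep}=\inf_{\lambda,\kappa\ge0}\ \{F^-(\lambda,\kappa)+S^*(\lambda,\kappa)\},\tag{3}$$
and one may fix $\kappa=0$ when $W$ is constant.

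Two families of sources are extremal.

- In an *erasure source*, $U$ is uniform on $\mathbb Z_q$. The receiver sees $V=U$ with probability $\mu\in(0,1)$, and an erasure otherwise.
- In a *hash source*, $U$ consists of $d$ independent uniform strings $U_i\in\mathbb F_2^{m_i}$, and $V=(L_i,L_iU_i)_{i\le d}$. The $L_i$ are uniformly random $k_i\times m_i$ matrices of rank $k_i$, independent of each other and of $U$.

**Lemma 1.** Fix a channel, $\beta>1$ and $\mu\in(0,1)$, and let $\lambda=\mu/(1-\mu)$. The erasure sources satisfy
$$R_{\rm sep}\le F^-(\lambda),\qquad \lim_{q\to\infty}C_{\rm key}=F^+(\lambda).$$

**Lemma 2.** For every channel, every source $(U,V,W)$ and all $\lambda,\kappa\ge0$,
$$C_{\rm key}\le F^+(\lambda+\kappa)+S^*(\lambda,\kappa).\tag{4}$$
If the channel is degraded, $X\to Y\to Z$, then also
$$C_{\rm key}\le F^\circ(\lambda,\kappa)+S^*(\lambda,\kappa).\tag{5}$$

**Lemma 3.** Consider a hash source with $\gamma=d\beta\le1/4$. Let $\bar\lambda$ be the largest value of $k_i/(m_i-k_i)$ over components with $k_i<m_i$, or zero if there are none. For every channel,
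$$0\le C_{\rm key}-R_{\rm sep}\le 2(1+\bar\lambda)\left(\gamma+\sqrt\gamma\log|\mathcal Y|+h(\sqrt\gamma)\right).\tag{6}$$

The error in (6) vanishes when the symbols become long while $d$ and the bit rates $\beta m_i$, $\beta k_i$ stay fixed.

### A. The rate that separation guarantees

**Theorem 1.** Consider any channel and any source with constant $W$ and tradeoff function $S$. Then $R_{\rm sep}$ equals the infimum of $C_{\rm key}$ over all sources with constant $W$ whose tradeoff function is pointwise at least $S$.

Thus (1) is exactly the key rate that can be guaranteed from the channel and a lower bound on the tradeoff function.

### B. The largest loss on a given channel

**Theorem 2.** For every channel,
$$\sup\frac{C_{\rm key}}{R_{\rm sep}}=\sup_{\lambda>0}\frac{F^+(\lambda)}{F^-(\lambda)}\le2,\tag{7}$$
where the first supremum is over all sources with constant $W$ and $R_{\rm sep}>0$. No constant smaller than 2 is valid for all channels.

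**Corollary 1.** A channel has $C_{\rm key}=R_{\rm sep}$ for all sources with constant $W$ if and only if $F^+(\lambda)=F^-(\lambda)$ for all $\lambda>0$. The class of such channels is closed under independent parallel composition. It contains every channel on which the receiver is more capable, and every channel on which the eavesdropper is less noisy.

In particular, the class contains the reversely degraded channels of [1].

### C. Sources for which separation is always optimal

Let $G$ be the connected component containing $(U,V)$ in the bipartite support graph of $p_{UV}$. Both terminals know $G$, and $H(G)$ is the Gács–Körner common information [14].

**Theorem 3.** A source with constant $W$ has $C_{\rm key}=R_{\rm sep}$ on every channel if and only if $I(U;V)=H(G)$.

### D. Side information at the wiretapper

**Theorem 4.** For every channel and every source $(U,V,W)$, the rate (2) satisfies $C_{\rm key}\le2R_{\rm sep}$. For every degraded channel,
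$$\sup\frac{C_{\rm key}}{R_{\rm sep}}=\sup_{\lambda\ge0,\ 0<\kappa<1}\frac{F^\circ(\lambda,\kappa)}{F^-(\lambda,\kappa)},\tag{8}$$
where the first supremum is over all sources $(U,V,W)$ with $R_{\rm sep}>0$. If $Y=X$ is binary and $Z$ is $X$ erased with probability $e\in(0,1)$, the value of (8) is $2-e$.

### E. Remarks

1. *A small example.* Let $X$ consist of two bits. The receiver sees both with probability $1/2$ and nothing otherwise. The eavesdropper sees one of them, chosen at random, together with its position. For the erasure source with $q=2$, $\mu=1/2$ and $\beta=5/2$, the proofs below give $R_{\rm sep}=1$ and $C_{\rm key}=3/2$.

2. *The tradeoff function does not determine the capacity.* For a hash source with $d=1$, Han's inequality [17] in a uniformly random basis gives $I(T;V)\le(k_1/m_1)I(T;U)$. So this source has the same tradeoff function as an erasure source with $\mu=k_1/m_1$ and the same value of $\beta H(U)$. By Lemmas 1 and 3, the two capacities on the channels of Section VI can differ by a factor arbitrarily close to 2.

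## IV. Achievability: Coding Theorem

We prove Lemma 1. An erasure source has $I(T;V)=\mu I(T;U)=\lambda I(T;U|V)$ for every $T$. Hence
$$S^*(\lambda)=0,\qquad S(r)=\min\{\lambda r,\ \beta\mu\log q\}.$$
This gives $R_{\rm sep}\le F^-(\lambda)$. The bound $C_{\rm key}\le F^+(\lambda)$ follows from Lemma 2. It remains to approach $F^+(\lambda)$.

### A. Code construction

Fix $(B,A,X)$ such that all probabilities $p(x|a)$ are multiples of $1/q$. Then $X=\phi(A,E)$ for some function $\phi$, where $E$ is uniform on $\mathbb Z_q$ and independent of $(A,B)$.

Reserve one source symbol $U$ for each channel use. Define a new memoryless wiretap channel as follows. Its input is $(a,m)\in\mathcal A\times\mathbb Z_q$, and the sender transmits
$$X=\phi(a,\ m+U).$$
The receiver's output is $\tilde Y=(Y,V)$ and the eavesdropper's output is $Z$. This channel is independent of the unreserved source symbols.

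### B. Rate analysis

Use the input $\tilde A=(A,M)$, with $M$ uniform and independent of $(A,B)$. The sum $M+U$ is uniform and independent of $(A,B,M)$. It is also independent of $(A,B,U)$.

An observer without $U$ therefore sees the original channel from $A$. For a receiver who knows $U$, the input $\tilde A$ determines $X$. Consequently
$$\begin{aligned}
I(\tilde A;Z|B)&=I(A;Z|B),\\
I(\tilde A;\tilde Y|B)&=I(A;Y|B)+\mu I(X;Y|A),\\
I(\tilde A;\tilde Y)&=I(A;Y)+\mu I(X;Y|A).
\end{aligned}$$

Suppose that $(\beta-1)(1-\mu)\log q\ge I(\tilde A;\tilde Y)$. This holds for large $q$, since the right side is at most $\log|\mathcal X|$. Apply (1) to the new channel and the unreserved symbols. The resulting rate is at least
$$\Delta+\mu I(X;Y|A)+\lambda\left[I(A;Y)+\mu I(X;Y|A)\right]=\Delta+\lambda I(X;Y),$$
where we used $(1+\lambda)\mu=\lambda$. As $q\to\infty$, distributions of the assumed form approach a maximizer of $F^+(\lambda)$. ∎

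## V. Proof of the Upper Bound (Lemma 2)

We use the Csiszár–Körner identity [16], which holds for arbitrary finite random variables. With $B_t=(E,Y^{t-1},Z_{t+1}^n)$,
$$I(M;Y^n|E)-I(M;Z^n|E)=\sum_{t=1}^n\left[I(M;Y_t|B_t)-I(M;Z_t|B_t)\right].\tag{9}$$

### A. The source terms

Let $T'\to U^N\to(V^N,W^N)$, and let $Q'$ be a function of $T'$. We claim that
$$I(T';V^N|Q')-I(T';W^N|Q')\le\lambda I(T';U^N|V^N)+\kappa I(Q';U^N|V^N)+\frac N\beta S^*(\lambda,\kappa).\tag{10}$$

Put $Q_j=(Q',V^{j-1},W_{j+1}^N)$ and $T_j=(T',Q_j)$. Then $Q_j\to T_j\to U_j\to(V_j,W_j)$. By (9), the left side of (10) equals
$$\sum_j\left[I(T_j;V_j|Q_j)-I(T_j;W_j|Q_j)\right].$$
For $E=Q'$ and for $E=T'$, independence of the source symbols gives
$$\begin{aligned}
I(E;U^N|V^N)&=\sum_j I(E,U_{j+1}^N,V^{j-1},V_{j+1}^N;U_j|V_j)\\
&\ge\sum_j I(E,V^{j-1},W_{j+1}^N;U_j|V_j).
\end{aligned}$$
The inequality holds because $W_{j+1}^N$ is generated from $(U_{j+1}^N,V_{j+1}^N)$ with independent noise. Applying the definition of $S^*$ to each pair $(Q_j,T_j)$ and summing proves (10).

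### B. General channels

A code of rate $R$ satisfies
$$n(R-3\varepsilon_n)\le I(K;Y^n,V^N)-I(K;Z^n,W^N).\tag{11}$$
Add and subtract $I(K;Y^n,W^N)$. The right side becomes
$$\left[I(K;Y^n|W^N)-I(K;Z^n|W^N)\right]+\left[I(K;V^N|Y^n)-I(K;W^N|Y^n)\right].$$

Let $\tau$ be an independent uniform time index, and set
$$B=(\tau,W^N,Y^{\tau-1},Z_{\tau+1}^n),\qquad A=(K,B),\qquad (X,Y,Z)=(X_\tau,Y_\tau,Z_\tau).$$
The required Markov chain holds, and the first bracket equals $n\Delta$ by (9).

For the second bracket use (10) with $Q'=Y^n$ and $T'=(K,Y^n)$. Here
$$I(Q';U^N|V^N)\le I(T';U^N|V^N)\le I(X^n;Y^n)+n\varepsilon_n\le nI(X;Y)+n\varepsilon_n .$$
Letting $n\to\infty$ proves (4).

### C. Degraded channels

When $X\to Y\to Z$, the right side of (11) equals
$$I(K;Y^n|Z^n,V^N)+\left[I(K;V^N|Z^n)-I(K;W^N|Z^n)\right].$$
The first term is at most $I(X^n;Y^n|Z^n)\le\sum_t[I(X_t;Y_t)-I(X_t;Z_t)]$.

For the bracket use (10) with $Q'=Z^n$ and $T'=(K,Z^n)$. By degradedness,
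$$I(T';U^N|V^N)\le I(K,Y^n;U^N|V^N)\le\sum_tI(X_t;Y_t)+n\varepsilon_n .$$
Also $I(Q';U^N|V^N)\le\sum_tI(X_t;Z_t)$. The channel terms at each time $t$ therefore sum to at most $F^\circ(\lambda,\kappa)$, which proves (5). ∎

## VI. The Largest Loss on a Given Channel

### A. Proof of Theorem 2

Let $\rho\ge1$ be the second supremum in (7). Since $S^*\ge0$ and $F^+(0)=F^-(0)$, Lemma 2 gives
$$C_{\rm key}\le\rho\,[F^-(\lambda)+S^*(\lambda)]\qquad\text{for all }\lambda\ge0 .$$
By (3), $C_{\rm key}\le\rho R_{\rm sep}$. Lemma 1 shows that the supremum over sources is at least $F^+(\lambda)/F^-(\lambda)$ for every $\lambda>0$. This proves the equality in (7).

Since $I(A;Y)\ge\Delta$, we have $F^-(\lambda)\ge(1+\lambda)C_s$. The choice $A=B=X$ gives $F^-(\lambda)\ge\lambda C_Y$. Therefore
$$F^+(\lambda)\le C_s+\lambda C_Y\le\left(1+\frac1{1+\lambda}\right)F^-(\lambda).\tag{12}$$

For sharpness, fix $\ell\ge2$ and let $X\in\mathbb F_2^\ell$. The receiver sees $X$ with probability $1-1/\ell$, and an erasure otherwise. The eavesdropper sees a uniformly random index $i$ and the vector $X_{-i}$ of all the other coordinates. Take $\lambda=1/(\ell-1)$.

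Han's inequality [17] states that $\sum_iH(X_{-i}|B)\ge(\ell-1)H(X|B)$. Hence
$$I(A;Z|B)\ge\tfrac{\ell-1}{\ell}H(X|B)-H(X|A).$$
On the other hand,
$$I(A;Y|B)=\tfrac{\ell-1}{\ell}\left[H(X|B)-H(X|A)\right].$$
Thus $\Delta\le H(X|A)/\ell$. Also $\lambda I(A;Y)=I(A;X)/\ell$. Adding these gives $F^-(\lambda)\le1$.

Now take $X$ uniform, $A$ its parity, and $B$ constant. Then $\Delta=1-1/\ell$ and $\lambda I(X;Y)=1$, so $F^+(\lambda)\ge2-1/\ell$. Equality holds in (12), and the ratio tends to 2 as $\ell\to\infty$. ∎

### B. Proof of Corollary 1

The equivalence follows from (7) and the bound $C_{\rm key}\le\rho R_{\rm sep}$.

For independent parallel channels, product distributions show that $F^-$ is superadditive. Identity (9) over the two components, together with $I(X_1X_2;Y_1Y_2)\le I(X_1;Y_1)+I(X_2;Y_2)$, shows that $F^+$ is subadditive. Since $F^-\le F^+$, equality passes to the product.

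If the receiver is more capable, then $I(X;Y|A)\ge I(X;Z|A)$. Replacing $A$ by $X$ then does not decrease $\Delta$, so $F^+=F^-$. If the eavesdropper is less noisy, then $\Delta\le0$ always, and both functions equal $\lambda C_Y$. ∎

## VII. Hash Sources

The converse enlarges the key by a suitably chosen set of whole source strings. The enlarged key then behaves like the codeword of a separation scheme. The chosen set depends on the channel output, but specifying it takes only one bit per string.

### A. Proof of Lemma 3

Define
$$S_0(r)=\max\Big\{\beta\sum_i\theta_ik_i:\ \theta\in[0,1]^d,\ \ \beta\sum_i\theta_i(m_i-k_i)\le r\Big\}.$$
The test channel that reveals $U_i$ with probability $\theta_i$ shows that $S_0\le S$. Moreover,
$$S_0(r+\delta)\le S_0(r)+\bar\lambda\delta\qquad(\delta\ge0).\tag{13}$$

Fix a code of rate $R$. Since only the marginal channels matter, assume that $Y$ and $Z$ are conditionally independent given $X$.

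**Step 1: choosing the set.** Index the $J=dN\le\gamma n$ source strings by a set $\mathcal I$. For $D\subseteq\mathcal I$, let $U_D$ be the strings in $D$. Let $m(D)$ be their total length and $k(D)$ the total length of their hashes. Put
$$T'=(K,Y^n),\qquad \imath(D)=-\log p_{U_D|T'}(U_D|T').$$
Let $\mathsf D$ maximize $k(D)-\imath(D)$, with ties broken by a fixed rule. It is a function of $(U^N,T')$.

The collection $L$ of hash matrices is independent of $(U^N,T')$. If two source sequences agree exactly on the strings in $D$, their hashes coincide with probability at most $2^{k(D)-k(\mathcal I)}$. Jensen's inequality, applied to the average over $L$, gives
$$\begin{aligned}
H(LU^N|L,T')&=\mathbb E\Big[-\log\sum_u p(u|T')\,\mathbf 1\{Lu=LU^N\}\Big]\\
&\ge\mathbb E\Big[-\log\sum_D2^{-\imath(D)+k(D)-k(\mathcal I)}\Big]\\
&\ge k(\mathcal I)-J-\mathbb E[k(\mathsf D)-\imath(\mathsf D)].
\end{aligned}$$
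Since $H(LU^N|L)=k(\mathcal I)$,
$$I(T';V^N)\le\mathbb E[k(\mathsf D)-\imath(\mathsf D)]+J.\tag{14}$$

For each $t$, the function $2^{-J}p_{U_D|T'}(u_D|t)$ is a probability distribution on pairs $(D,u_D)$. Nonnegativity of divergence gives
$$H(\mathsf D,U_{\mathsf D}|T')\le\mathbb E\,\imath(\mathsf D)+J.\tag{15}$$
Finally, $\Pr(\mathsf D=D,\ U_D=u_D)\le2^{-m(D)}$, so
$$H(\mathsf D,U_{\mathsf D})\ge\mathbb E\,m(\mathsf D).\tag{16}$$

**Step 2: the enlarged key.** Let $\Lambda=(K,\mathsf D,U_{\mathsf D})$. Reliability gives $H(K|Y^n)\le I(T';V^N)+n\varepsilon_n$. Adding (14) and (15), we obtain
$$H(\Lambda|Y^n)\le\mathbb E\,k(\mathsf D)+2J+n\varepsilon_n.\tag{17}$$
Together with (16), this gives
$$\mathbb E[m(\mathsf D)-k(\mathsf D)]\le I(\Lambda;Y^n)+2J+n\varepsilon_n .$$
Let $\theta_i$ be the expected number of strings of type $i$ in $\mathsf D$, divided by $\beta n$. The definition of $S_0$ then yields
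$$\tfrac1n\mathbb E\,k(\mathsf D)\le S_0\left(\tfrac1nI(\Lambda;Y^n)+2\gamma+\varepsilon_n\right).\tag{18}$$
Secrecy gives
$$n(R-2\varepsilon_n)\le H(\Lambda|Z^n)=I(\Lambda;Y^n)-I(\Lambda;Z^n)+H(\Lambda|Y^n).\tag{19}$$

**Step 3: single-letter variables.** Let $\tau$ be an independent uniform time index, and put
$$B=(\tau,Y^{\tau-1},Z_{\tau+1}^n),\qquad A=(\Lambda,B),\qquad X=X_\tau,\qquad Z=Z_\tau .$$
By (9) and the chain rule,
$$\begin{aligned}
I(\Lambda;Y^n)-I(\Lambda;Z^n)&=n\left[I(A;Y_\tau|B)-I(A;Z|B)\right],\\
I(\Lambda;Y^n)&\le nI(A;Y_\tau).
\end{aligned}\tag{20}$$
Conditional independence of the outputs implies $A\to X\to Z$.

The chain $A\to X\to Y_\tau$ may fail, because $\mathsf D$ depends on $Y^n$. To bound the failure, let $\Xi=(K,U^N,X^n,Z^n)$. Given $\tau=t$, the variable $A$ is a function of $(\Xi,\mathsf D,Y^{t-1})$. Also $(\Xi,Y^{t-1})\to X_t\to Y_t$. Hence
$$I(A;Y_\tau|X)\le\frac1n\sum_tI(\mathsf D;Y_t|\Xi,Y^{t-1})\le\frac{H(\mathsf D)}n\le\gamma .$$

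Let $Y$ be a fresh channel output for the input $X$, so that $B\to A\to X\to(Y,Z)$ holds exactly. The divergence between the laws of $(A,X,Y_\tau)$ and $(A,X,Y)$ is $I(A;Y_\tau|X)$. By Pinsker's inequality, these laws have a coupling in which $(A,X)$ is common and $\Pr(Y\ne Y_\tau)\le\sqrt\gamma$.

By Fano's inequality, replacing $Y_\tau$ by $Y$ changes its conditional entropy given $A$, or given $B$, by at most
$$\omega=\sqrt\gamma\log|\mathcal Y|+h(\sqrt\gamma).$$
Its unconditional entropy is unchanged. Combining (17)–(20),
$$R\le\Delta+2\omega+2\gamma+3\varepsilon_n+S_0\big(I(A;Y)+\omega+2\gamma+\varepsilon_n\big).$$
Now use (13), the bound $S_0\le S$, and (1). Letting $n\to\infty$ proves (6). ∎

### B. Proof of Theorem 1

By (1), every source whose tradeoff function is at least $S$ has capacity at least $R_{\rm sep}$.

Conversely, fix $\varepsilon>0$. Choose $\tilde S$ with $S\le\tilde S\le S+\varepsilon$ that is the minimum of finitely many affine functions with nonnegative rational coefficients, one of them constant. List the horizontal and vertical increments $(x_i,y_i)$ of its increasing segments. Include also the pair $(0,\tilde S(0))$. All these numbers are rational.

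Let $\ell$ be a large common multiple of their denominators. Consider the hash source with expansion factor $1/\ell$ and
$$k_i=\ell y_i,\qquad m_i=\ell(x_i+y_i).$$
Its function $S_0$ equals $\tilde S$, so its tradeoff function is at least $S$. As $\ell\to\infty$, we have $\gamma\to0$ while $S_0$ stays fixed. The last display of Step 3 shows that the upper limit of its capacity is at most
$$\max\{\Delta+\tilde S(I(A;Y))\}\le R_{\rm sep}+\varepsilon .$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## VIII. Sources for Which Separation Is Always Optimal

We prove Theorem 3. If $I(U;V)=H(G)$, then $T=G$ gives $R_{\rm sep}\ge C_s+\beta I(U;V)$. This matches (4) at $\lambda=\kappa=0$.

Suppose now that $I(U;V|G)=I(U;V)-H(G)>0$. Write $S(r)=\beta s(r/\beta)$.

Ahlswede and Gács [15] showed that a finite pair with connected support satisfies $I(T;V)\le c_0I(T;U)$ for all $T\to U\to V$, with a constant $c_0<1$. Apply this within each component, taking the largest constant. It gives
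$$H(G)\le s(x)\le H(G)+\frac{c_0}{1-c_0}\,x .$$
So $s(0)=H(G)$, and the right derivative $\lambda_0=s'(0)$ is finite.

### A. The channel and its separation rate

Let $X=(X_1,X_2)\in\mathbb F_2^2$ and $P=X_1+X_2$. Fix $\theta\in(0,1)$ and put $\eta=1/(2+2\lambda_0)$. The receiver sees $X$ with probability $\theta\eta$, sees only $P$ with probability $\theta(1-\eta)$, and otherwise sees an erasure. The eavesdropper sees $(i,X_i)$ for a uniformly random $i\in\{1,2\}$.

For any $(A,B)$, put $a=I(A;P|B)$, $b=I(A;X|P,B)$ and $b'=I(A;X|P)$. Then
$$I(A;Y|B)=\theta(a+\eta b),\qquad I(A;Y)\le\theta(1+\eta b').$$
Since $H(X|A)=H(P|A)+H(X|A,P)\le(1-a)+(1-b')$,
$$2I(A;Z|B)\ge H(X|B)-2H(X|A)=a+b-H(X|A)\ge b+b'-2(1-a).$$
Using $I(A;Z|B)\ge\theta I(A;Z|B)$, we get
$$\Delta+\lambda_0I(A;Y)\le\theta\left[1+\lambda_0+(\eta-\tfrac12)b+(\lambda_0\eta-\tfrac12)b'\right]\le\theta(1+\lambda_0).$$
By concavity of $s$,
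$$R_{\rm sep}\le\beta H(G)+(1+\lambda_0)\theta.\tag{21}$$

### B. A better code

Because $I(U;V|G)>0$, there is a symbol $u_0$ such that $\Pr(U=u_0|V)\ne\Pr(U=u_0|G)$ with positive probability. Let the sender generate a bit $\xi$ from $U$ with
$$\Pr(\xi=1|U)=\tfrac12\left[1+\mathbf 1\{U=u_0\}-\Pr(U=u_0|G)\right].$$
Then $\xi$ is uniform and independent of $G$, and $c=I(\xi;V)>0$.

Fix an integer $\ell>1/\beta$. Combine $\ell$ channel uses and one reserved source symbol into a new channel. Its input consists of the $\ell$ parities and one more bit $M$. In the first use the sender sets $X_1=M+\xi$. In the other uses $X_1$ is a fresh uniform bit. The receiver's output includes the reserved $V$.

The eavesdropper's output is independent of the input and the reserved $G$ jointly. With uniform inputs, the receiver's mutual information per original channel use is
$$r=\theta(1+\eta c/\ell).$$

Apply (1) to this channel and the unreserved source symbols, of which there are $\beta'=\beta-1/\ell$ per original channel use. Append to the key the values of $G$ in the reserved symbols. Both terminals know these values, and they are independent of the first key and $Z^n$ jointly. Hence, as $\theta\to0$,
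$$C_{\rm key}\ge r+\beta's(r/\beta')+\frac{H(G)}\ell=\beta H(G)+(1+\lambda_0)\,\theta\left(1+\frac{\eta c}\ell\right)-o(\theta).$$
This exceeds (21) for small $\theta$. ∎

## IX. Side Information at the Wiretapper

We prove Theorem 4.

### A. Achievability

Let the channel be degraded. Fix $\lambda\ge0$ and $0<\kappa<1$, and put $\lambda'=(\lambda+\kappa)/(1-\kappa)$. Degradedness gives $\Delta\le I(X;Y)-I(X;Z)$, with equality for $A=X$ and constant $B$. Therefore
$$F^\circ(\lambda,\kappa)=(1-\kappa)F^+(\lambda').$$

Fix $\varepsilon>0$. By Lemma 1, there are an erasure source with $\mu/(1-\mu)=\lambda'$ and a code of some length $n$ such that
$$H(K|Z^n)\ge n(F^+(\lambda')-\varepsilon),\qquad H(K|\hat K)<n\varepsilon .$$
Define a new source with expansion factor $1/n$ as follows. Put $U'=U^N$ and $V'=V^N$. Let $W'$ equal $U'$ with probability $\kappa$, and be an erasure otherwise.

Run the code independently on each symbol of the new source. This produces i.i.d. copies of $(K,\hat K,Z^n,W')$, with
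$$H(K|Z^n,W')\ge(1-\kappa)H(K|Z^n).$$
By [5], a one-way public message of any rate above $H(K|\hat K)$ per copy allows the key rate $H(K|Z^n,W')-H(K|\hat K)$ per copy. Send this message with an ordinary channel code, using $n\varepsilon/C_Y$ additional channel uses per copy. The new source therefore has
$$C_{\rm key}\ge\frac{F^\circ(\lambda,\kappa)-2\varepsilon}{1+\varepsilon/C_Y}.\tag{22}$$

We next bound its separation rate. Inequality (10) for the erasure source gives $I(T;V')\le\lambda'I(T;U'|V')$. For $Q\to T\to U'\to(V',W')$, it follows that
$$\begin{aligned}
I(T;V'|Q)-I(T;W'|Q)
&=(1-\kappa)I(T;V')-\kappa I(T;U'|V')\\
&\quad-(1-\kappa)I(Q;V')+\kappa I(Q;U'|V')\\
&\le\lambda I(T;U'|V')+\kappa I(Q;U'|V').
\end{aligned}$$
Thus $S^*(\lambda,\kappa)=0$, and (3) gives $R_{\rm sep}\le F^-(\lambda,\kappa)$. For small $\varepsilon$ this rate is positive, by (22) and the factor-2 bound proved next. Letting $\varepsilon\to0$ proves "$\ge$" in (8).

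### B. Converse

For any channel, $F^-(\lambda,\kappa)\ge C_s$. The choice $A=B=X$ gives $F^-(\lambda,\kappa)\ge(\lambda+\kappa)C_Y$. Hence $F^+(\lambda+\kappa)\le2F^-(\lambda,\kappa)$. Now (3) and (4) yield $C_{\rm key}\le2R_{\rm sep}$.

For a degraded channel, let $\rho$ be the right side of (8). At $\kappa=0$ we have $F^\circ=F^-$, so continuity in $\kappa$ gives $\rho\ge1$. For $\kappa\ge1$ we have $F^\circ\le(\lambda+\kappa)C_Y\le F^-$. Thus $F^\circ\le\rho F^-$ for all $\lambda,\kappa\ge0$. By (3) and (5), $C_{\rm key}\le\rho R_{\rm sep}$.

### C. The erasure wiretap channel

Let $Y=X$ be binary, and let $Z$ be $X$ erased with probability $e$. Then $\Delta=eI(A;X|B)$, and so
$$F^-(\lambda,\kappa)=\lambda+\max\{e,\kappa\},\qquad F^\circ(\lambda,\kappa)=\lambda+e+\kappa-e\kappa .$$
The ratio is largest at $\lambda=0$ and $\kappa=e$, where it equals $2-e$. ∎

## X. Conclusions

Without public discussion or side information at the eavesdropper, the rate of Khisti, Diggavi and Wornell is exactly what the tradeoff function of the source guarantees, on every discrete memoryless wiretap channel. A particular source can do better by placing its symbols in the artificial noise of the wiretap code. The largest gain on each channel has a single-letter formula and is at most a factor of 2. With side information at the eavesdropper, the same factor bounds the loss of two-layer separation, and it is approached even on degraded channels.

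Two worst-case ratios are not determined here: that of a fixed source over all channels, and that of a non-degraded channel when the eavesdropper has side information.

## Appendix: Proof of (3)

Consider the set of channel triples
$$\big(\Delta,\ I(A;Y),\ I(B;Y)\big)$$
and the set of source triples
$$\beta\big(I(T;V|Q)-I(T;W|Q),\ I(T;U|V),\ I(Q;U|V)\big).$$
Both sets are compact, by the support lemma [16].

Including a time-sharing variable in $Q$ and $T$ shows that the second set is convex. Including one in $B$ and $A$ shows that every convex combination of channel triples is dominated coordinatewise by a channel triple. So replacing the first set by its convex hull changes neither (2) nor $F^-$.

The Lagrangian of (2) is affine in the triples and in the multipliers $\lambda,\kappa\ge0$. The triples range over a compact convex set, so the minimax theorem gives (3). When $W$ is constant, the same argument applied to the single constraint in (1) gives (3) with $\kappa=0$. ∎
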